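# Stationary Clouds of the Semi-Discrete JKO Scheme: a Variance Law and Shannon's Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud of $n$ points in $\mathbb R^d$ can be pushed towards the standard Gaussian by repeating two operations: a Jordan–Kinderlehrer–Otto (JKO) step of length $\tau$, and a move of each point to the barycentre of its Laguerre cell. This paper describes where this scheme stops in high dimension. The iterates always converge. For almost every initial cloud, with $n$ exponential in $d$ and $\tau$ bounded, the variance per coordinate of the limit is asymptotic to $\tau(1-n^{-2/d})/(\tau+n^{-2/d})$. This law holds whenever $\ln(1/\tau)=o(d)$, and fails for exponentially small steps. The energy of the limit and its Wasserstein distance to the Gaussian are also computed. If moreover $\tau=o(d^{-1/2})$, the limit is a capacity-achieving code for the Gaussian channel. The proofs show that every second-order critical point of the non-convex energy has these properties.

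## Contents

Introduction · 1 Fitting a finite cloud onto a Gaussian · 2 Reading a JKO step as a decoding problem · 3 Convexity in the Gram matrix · 4 The case of stable clouds · 5 Convergence of the iterates · 6 Small time steps · 7 Conclusion

## Introduction

Normalising flows turn data into Gaussian noise by composing simple maps. Giton [8] builds such a flow from the JKO scheme [10]. Each step starts from a point cloud and is solved through its Kantorovich dual. The resulting density is then replaced by the barycentres of its Laguerre cells. Diffusion spreads the cloud, while taking barycentres contracts it. We ask where these two effects balance: *which cloud does the scheme finally produce?*

The same barycentres drive the particle method of Leclerc, Mérigot, Santambrogio and Stra [12]. The closest earlier result is due to Gallouët, Giton and Kobeissi [7], who also treat sampling errors. Under a separation assumption on the iterates, they show that the distance to the Gaussian eventually falls below a term of order $\tau^{-1-(d+1)/4}n^{-1/(2d)}$, up to logarithms and constants depending on $d$. For $\tau=\infty$ the scheme becomes Lloyd's algorithm for uniform quantisation. For compactly supported targets, that algorithm has error bounds from separated initial clouds [14], and it converges to a critical point when the density is subanalytic [15]. None of these results gives the sharp asymptotics of the limit, and bad critical points do exist.

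We use the second-order condition at the limit, in place of a separation assumption. In high dimension, this condition says that the energy cannot be lowered much, to first order in the Gram matrix, by giving each point a new coordinate of its own. The energy turns out to be convex in the Gram matrix, so this local information controls a finite perturbation. Comparing with an explicit competitor then forces near-equality in Shannon's entropy bounds.

## 1 Fitting a finite cloud onto a Gaussian

Let $\nu_v=\mathcal N(v,I_d)$ and $\nu=\nu_0$. We identify measures with their densities. A *cloud* is a family $X=(x_1,\dots,x_n)$ of $n\ge2$ distinct points, and $\mu_X$ is the uniform measure on it. A bar denotes an average over $i$. The *energy* of $X$ is the value of one JKO step,

$$F(X)=\min_{\mu}\ \mathrm{KL}(\mu|\nu)+\frac1{2\tau}W_2^2(\mu_X,\mu),\tag{1.1}$$

where $W_2$ is defined with the cost $|x-y|^2$. Optimal transport from the minimiser to $\mu_X$ divides space into $n$ Laguerre cells. Let $B(X)$ be the family of their barycentres for the minimiser. The scheme of [8], with exact integrals, is

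$$X^{k+1}=B(X^k).\tag{1.2}$$

We will see that $F$ is $C^2$ and that its critical points are the fixed points of $B$. We call a fixed point *stable* if $D^2F\succeq0$ there. Every local minimiser is stable.

**Theorem 1.1.** *For all $n,d,\tau$ and every cloud $X^0$, the sequence (1.2) converges to a fixed point. For Lebesgue-almost every $X^0$, this fixed point is stable.*

In particular, the limit is almost surely stable when the data are sampled from any density. To describe stable clouds, set

$$\delta=n^{-2/d},\qquad \lambda=\sqrt{\frac{\tau}{\tau+\delta}},\qquad P(X)=\frac{\overline{|x_i|^2}}{\tau d},\qquad \varepsilon=\Big(\frac{\ln(d+d/\tau)}{d}\Big)^{1/5}.$$

**Theorem 1.2.** *For every $A\ge1$ there is a constant $C$ with the following property. If $n\le e^{Ad}$, $\tau\le A$ and $\varepsilon\le1/C$, then every stable fixed point $X$ is centred and satisfies*

$$\Big|P(X)-\frac{1-\delta}{\tau+\delta}\Big|\le C\varepsilon,\tag{1.3}$$

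$$0\le \frac{F(X)}d-\frac12\ln\Big(1+\frac\delta\tau\Big)\le C\tau\varepsilon,\tag{1.4}$$

$$0\le\frac1dW_2^2(\mu_{X/\lambda},\nu)-\delta\le C\sqrt\varepsilon,\tag{1.5}$$

$$\Big|\frac1dW_2^2(\mu_X,\nu)-\delta-(1-\delta)(1-\lambda)^2\Big|\le C\sqrt\varepsilon.\tag{1.6}$$

*The lower bounds in (1.4) and (1.5) hold for all clouds.*

Thus the scheme finds an asymptotically optimal $n$-point approximation of the Gaussian, shrunk by the known factor $\lambda$. One dilation removes the bias.

For small $\tau$ the limit has a second interpretation. Let $J$ be uniform on $\{1,\dots,n\}$ and let $G\sim\nu$ be independent of $J$. The channel $J\mapsto x_J+\sqrt\tau\,G$ has signal-to-noise ratio $P(X)$. Shannon's capacity at this ratio is $\frac12\ln(1+P(X))$ per coordinate [6].

**Theorem 1.3.** *Under the assumptions of Theorem 1.2, nearest-point decoding recovers $J$ from $x_J+\sqrt\tau\,G$ with probability at least $1-C\tau\sqrt d$, and*

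$$\Big|\frac{\ln n}d-\frac12\ln(1+P(X))\Big|\le C(\tau+\varepsilon).$$

Hence, if $\tau=o(d^{-1/2})$ and $\ln(1/\tau)=o(d)$, almost every initial cloud is driven to a capacity-achieving code.

## 2 Reading a JKO step as a decoding problem

We rescale by setting

$$\theta=\frac1{1+\tau},\qquad\eta=1-\theta,\qquad y=\sqrt\eta\,z,\qquad x_i=\sqrt\eta\,(1+\tau)v_i .$$

For $V=(v_i)$, in any dimension, and $\psi\in\mathbb R^n$, let $a_i(z)=\langle v_i,z\rangle+\psi_i$. The dual problem without logarithm of [8] becomes

$$K(V,\psi)=\int e^{\max_i a_i}\,\mathrm d\nu-1-\overline{\psi_i},\qquad\Lambda(V)=\min_\psi K(V,\psi).$$

The minimum exists because $K\ge e^{\max\psi_i}-1-\overline{\psi_i}$ is coercive. Both $K$ and $\Lambda$ are convex. For a cloud $V$ and an optimal $\psi$, define

$$L_i=\{a_i=\max_j a_j\},\qquad\rho=e^{\max_i a_i}\nu,\qquad\rho_i=n\rho\mathbf 1_{L_i}.$$

Optimality gives $\rho(L_i)=1/n$. Hence $\rho_i$ is $\nu_{v_i}$ conditioned on the convex set $L_i$. We write $b_i$ for its barycentre, and we put

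$$S(V)=\ln n+\tfrac12\overline{|v_i|^2}-\Lambda(V).$$

**Lemma 2.1.** *Let $J$ be uniform and let $Z$ be square-integrable, with law $\pi_i$ given $J=i$. Then*

$$S(V)\le\overline{\mathrm{KL}(\pi_i|\nu_{v_i})}+H(J|Z),\tag{2.1}$$

*where $H$ is the conditional entropy. Equality holds exactly when $\pi_i=\rho_i$ for all $i$. Moreover,*

$$F(X)=S(V)+\tfrac\tau2\overline{|v_i|^2}-\ln n-\tfrac d2\ln\eta,\tag{2.2}$$

*and the scheme is $v_i\mapsto\theta b_i$.*

*Proof.* The right side of (2.1) equals $\ln n+\frac12\overline{|v_i|^2}+\mathrm{KL}(Z|\nu)-\mathbb E\langle v_J,Z\rangle$. Since $\Lambda(V)=-\overline{\psi_i}$, it exceeds $S(V)$ by

$$\mathrm{KL}(Z|\rho)+\mathbb E\big[\max_ia_i(Z)-a_J(Z)\big]\ge0 .$$

This proves (2.1) and its equality case. For $Y=\sqrt\eta Z$, expanding the squares gives

$$\mathrm{KL}(Y|\nu)+\tfrac1{2\tau}\mathbb E|Y-x_J|^2=\mathrm{KL}(Z|\nu)-\mathbb E\langle v_J,Z\rangle+\tfrac{1+\tau}2\overline{|v_i|^2}-\tfrac d2\ln\eta .$$

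Minimising over $(J,Z)$ proves the other claims. □

In particular $S(V)=-\overline{\ln p_i}$, where $p_i=\nu_{v_i}(L_i)$ is the probability that the Laguerre diagram decodes $v_i+G$ correctly. The energy is therefore a decoding loss plus a power penalty.

From now on $(J,Z)$ denotes the optimal pair, and $\mathbb E_i$ is the expectation given $J=i$. Since $e^{a_i}\nu\le\rho$ is a multiple of $\nu_{v_i}$ of mass at most one, we have, as in [7],

$$\rho_i\le n\nu_{v_i}.\tag{2.3}$$

By Caffarelli's theorem [4], $\rho_i$ is a $1$-Lipschitz image of $\nu$. It therefore inherits the Gaussian Poincaré and concentration inequalities.

On the facet $\Sigma_{ij}=L_i\cap L_j$, set $\ell=|v_i-v_j|$. Integrals over facets are taken with respect to surface measure.

**Lemma 2.2.** *Near a cloud and its optimal $\psi$, the function $K$ is $C^2$. When each $a_i$ varies by an affine function $f_i$, its second derivative is*

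$$Q(f)=\sum_i\int_{L_i}f_i^2\rho+\sum_{i<j}\int_{\Sigma_{ij}}\frac{(f_i-f_j)^2}{\ell}\rho .$$

*The function $\Lambda$ is $C^2$ on clouds, $\nabla_{v_i}\Lambda=b_i/n$, and*

$$D^2\Lambda[\xi,\xi]=\min_{\kappa\in\mathbb R^n}Q\big((\langle\xi_i,\cdot-b_i\rangle+\kappa_i)_i\big).\tag{2.4}$$

*Proof.* This is the standard computation of [9]. All cells have non-empty interior, and this persists nearby. For fixed $i$, the hyperplanes $\{a_i=a_j\}$ are pairwise distinct. Otherwise, among three of the functions $a_k$, one would be a strict convex combination of the other two, and its cell would have empty interior.

We may thus differentiate the first variation of $\int\rho$, namely $\sum_i\int_{L_i}f_i\rho$, facet by facet. The facet $\Sigma_{ij}$ moves out of $L_i$ at speed $(f_i-f_j)/\ell$, which gives $Q$. The facet integrals depend continuously on the parameters by dominated convergence. The Hessian in $\psi$ is at least $I_n/n$, so the implicit function theorem gives the claims on $\Lambda$. □

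A fixed point is thus characterised by $b_i=(1+\tau)v_i$. It is stable exactly when $nD^2\Lambda\preceq(1+\tau)I$.

Let $h$ be the differential entropy and $N(\pi)=e^{2h(\pi)/d}/(2\pi e)$ the entropy power. We use the notation

$$c_i=\tfrac1d\mathbb E_i|Z-b_i|^2,\qquad N_i=N(\rho_i),\qquad\omega_i=1-\theta c_i,\qquad s=\tfrac1d\mathbb E|Z|^2,$$

$$\beta_i=\int_{\partial L_i}\frac{\rho_i}\ell,\qquad\Pi_i=\int_{\partial L_i}\rho_i,\qquad w_i=\operatorname{dist}(b_i,\partial L_i).$$

**Lemma 2.3.** *Every fixed point is centred and satisfies*

$$\delta/e\le N_i\le c_i\le1,\qquad\tau|v_i|=|b_i-v_i|\le\sqrt{2\ln n},\tag{2.5}$$

$$s=1+P(X),\qquad\bar\omega=\eta s,\qquad\mathbb E|Z-v_J|^2+\tau\overline{|v_i|^2}=d,\tag{2.6}$$

$$\ell\ge\theta w_i\ \text{ on }\partial L_i,\qquad\Pi_i\ge\frac1{ew_i}-1-\sqrt{2\ln n}.\tag{2.7}$$

*Proof.* By (2.3), $\rho_i\le n(2\pi)^{-d/2}$ and $\frac12|b_i-v_i|^2\le\mathrm{KL}(\rho_i|\nu_{v_i})\le\ln n$. The maximal entropy of Gaussians gives $N_i\le c_i$, and the Poincaré inequality gives $c_i\le1$. This proves (2.5).

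The density $\rho$ is locally Lipschitz, with $\nabla\ln\rho=v_i-z$ on $L_i$. Integration by parts gives $\mathbb E[Z-v_J]=0$ and $\mathbb E\langle Z,Z-v_J\rangle=d$. Together with $\mathbb E[Z|J]=(1+\tau)v_J$, these yield $\overline{v_i}=0$ and (2.6).

Next, $|v_i-v_j|=\theta|b_i-b_j|\ge\theta w_i$, because $b_j$ is not interior to $L_i$. Let $u$ be the inward unit normal of a facet nearest to $b_i$, and let $f=1+\langle u,z-b_i\rangle/w_i$. Then $f\ge0$ on $L_i$ and $\mathbb E_if=1$. The divergence theorem for the field $-e^{-f}\rho_iu$ gives

$$\Pi_i\ge\mathbb E_i\big[e^{-f}\big(w_i^{-1}+\langle u,Z-v_i\rangle\big)\big]\ge\frac1{ew_i}-\mathbb E_i|\langle u,Z-v_i\rangle|,$$

by Jensen's inequality. The last expectation is at most $1+|b_i-v_i|$. □

## 3 Convexity in the Gram matrix

The vector $(\langle v_i,G\rangle)_i$ is Gaussian, with covariance the Gram matrix of $V$. Hence $S$ depends only on this matrix.

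**Theorem 3.1.** *The function $S$ is convex on the cone of Gram matrices.*

Gram concavity of a balanced support functional, without the exponential, is the key step in recent work on the spherical multi-bubble problem [19]; see also [20]. We derive the version needed here from Raufi's matrix Prékopa theorem.

A smooth field $g$ of positive definite matrices is called *N-log-concave* if, at every point and for all vectors $m_j$,

$$\sum_{j,k}\langle\partial_{jk}g\,m_j,m_k\rangle\le\Big\langle g^{-1}\sum_j\partial_jg\,m_j,\sum_k\partial_kg\,m_k\Big\rangle.$$

This property is preserved by composition with an affine map and by multiplication by a smooth positive log-concave function.

**Theorem 3.2** ([16]; [5, Theorem 1]). *If $g(x,y)$ is N-log-concave and integrable in $y$ for every $x$, then $x\mapsto\int g(x,y)\,\mathrm dy$ is N-log-concave.*

For a matrix $M$ and a vector $\kappa$, write $D_M=\sum M_{jk}\partial_j\partial_k$ and $D_\kappa=\sum\kappa_j\partial_j$. A positive definite Hessian $\nabla^2u$ is N-log-concave exactly when, for all symmetric $M$,

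$$\mathcal R_u[M]:=D_M^2u-\big\langle(\nabla^2u)^{-1}\nabla D_Mu,\nabla D_Mu\big\rangle=\min_\kappa(D_M+D_\kappa)^2u\le0 .$$

**Lemma 3.3.** *For $q>1$, the Hessian of $\Phi(x)=(\sum_ie^{qx_i})^{1/q}$ is N-log-concave.*

*Proof.* After a dilation, $\Phi=(\sum_it_i)^\vartheta$ with $t_i=e^{x_i}$ and $0<\vartheta<1$. Its Hessian is positive definite. Fix a point, and let $\pi=t/\sum_it_i$ at this point.

The matrix $M'=(I-\mathbf 1\pi^\top)M(I-\pi\mathbf 1^\top)$ has the form $M+\mathbf 1a^\top+a\mathbf 1^\top$. The operator $D_{\mathbf 1}$ acts on $\Phi$ and its derivatives as multiplication by $\vartheta$. So $D_{M'}$ acts on them as $D_M+2\vartheta D_a$, and $\mathcal R_\Phi[M']=\mathcal R_\Phi[M]$. We may therefore assume that $Mt=0$ at the chosen point.

Take $\kappa_j=-M_{jj}$. Then $D:=D_M+D_\kappa=\sum M_{jk}t_jt_k\partial_{t_j}\partial_{t_k}$, and

$$D\Phi=\vartheta(\vartheta-1)\Big(\sum_it_i\Big)^{\vartheta-2}\langle Mt,t\rangle .$$

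The last factor and its gradient vanish at the chosen point. There,

$$D^2\Phi=2\vartheta(\vartheta-1)\Big(\sum_it_i\Big)^{\vartheta-2}\sum_{j,k}M_{jk}^2t_jt_k\le0.\qquad\square$$

*Proof of Theorem 3.1.* The term $\overline{|v_i|^2}$ is linear in the Gram matrix, so we must show that $\Lambda$ is concave in it. Replace $e^{\max}$ by $\Phi$ in the definition of $K$. By a shift of $\psi$, this changes $\Lambda$ by at most $(\ln n)/q$. It suffices to treat the modified function.

Consider a segment $\Sigma+rM$ of Gram matrices. Let $u(r,\psi)=\mathbb E\,\Phi(\psi+W_r)$, where $W_r\sim\mathcal N(0,\Sigma+rM)$. This function is smooth, $\nabla_\psi^2u\succ0$, and $\partial_ru=\frac12D_Mu$. Implicit differentiation gives

$$\frac{\mathrm d^2}{\mathrm dr^2}\min_\psi\big(u(r,\psi)-\overline{\psi_i}\big)=\tfrac14\mathcal R_u[M],$$

evaluated at the minimiser. Up to a constant factor, $\nabla^2_\psi u$ is the integral in $y$ of

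$$\nabla^2\Phi\big(\psi+(\Sigma+rM)^{1/2}y\big)\,e^{-|y|^2/2}.$$

Lemma 3.3 and Theorem 3.2 show that $\mathcal R_u[M]\le0$. □

We use this convexity along a single segment.

**Corollary 3.4.** *Let $V$ be a fixed point, $0<t<1$ and $m\in\mathbb R^n$. Define $\tilde v_i=(\sqrt{1-t}\,v_i,\ m_ie_i)\in\mathbb R^{d+n}$. Then*

$$S(\tilde V)\ge S(V)+\tfrac{t\tau}2\,\overline{|v_i|^2}-\tfrac12\overline{m_i^2\beta_i}.$$

*Proof.* The Gram matrix of $V_r=(\sqrt{1-rt}\,v_i,\sqrt r\,m_ie_i)_i$ is affine in $r\in[0,1]$. Keep $\psi$ fixed and expand $K$ at $V_0$, using Lemma 2.2 in dimension $d+n$. The $n$ new coordinates are independent standard Gaussians on every cell and facet. Hence

$$\Lambda(V_r)\le\Lambda(V)-\tfrac{rt}2\overline{\langle v_i,b_i\rangle}+\tfrac r2\overline{m_i^2(1+\beta_i)}+o(r).$$

Since $b_i=(1+\tau)v_i$, the right derivative of $S(V_r)$ at $0$ is at least $\frac{t\tau}2\overline{|v_i|^2}-\frac12\overline{m_i^2\beta_i}$. Theorem 3.1 concludes the proof. □

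## 4 The case of stable clouds

In this section $V$ is a stable fixed point satisfying the assumptions of Theorem 1.2. The letter $C$ denotes constants depending only on $A$, and $\varepsilon$ is small enough in terms of $A$. In particular, $d$ is large. We will use

$$e^{-\varepsilon^5d}=\eta/d,\qquad\varepsilon^5d\ge1,\qquad\theta,\ c_i,\ N_i\ge1/C,\qquad\eta\le\omega_i\le1.$$

### 4.1 Moving one point

**Proposition 4.1.** *For every $i$,*

$$\beta_i\le(1+C\varepsilon^2)\frac{\omega_i}{1-\omega_i},\qquad\text{and hence}\qquad\frac{\beta_i}{1+\beta_i}\le(1+C\varepsilon^2)\,\omega_i .$$

*Proof.* **Step 1: A trace inequality.** Let $\sigma\le\rho_i/\ell$ be a measure on $\partial L_i$, of mass $|\sigma|$. Define two operators with values in $L^2(\sigma)$:

$$\mathcal M\xi=\langle\xi,z-b_i\rangle\quad(\xi\in\mathbb R^d),\qquad\mathcal D\kappa=\kappa_i-\kappa_j\ \text{ on }\Sigma_{ij}\quad(\kappa\in\mathbb R^n).$$

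We have $\|\mathcal D\|_{\rm HS}^2=2|\sigma|$. Apply (2.4) to a displacement $\xi$ of the $i$-th point alone, and discard the non-negative facet terms not seen by $\sigma$. Stability gives

$$\operatorname{Var}_i\langle\xi,Z\rangle+\min_\kappa\big(|\kappa|^2+\|\mathcal M\xi+\mathcal D\kappa\|^2\big)\le(1+\tau)|\xi|^2 .$$

The minimum equals $\langle\mathcal M\xi,(1+\mathcal D\mathcal D^*)^{-1}\mathcal M\xi\rangle$. It is at least $\|\mathcal M\xi\|^2/(1+2|\sigma|)$, so $\|\mathcal M\|_{\rm op}^2\le(1+\tau)(1+2|\sigma|)$. It is also at least $\|\mathcal M\xi\|^2-|\mathcal D^*\mathcal M\xi|^2$. Summing over an orthonormal basis, we get

$$\int|z-b_i|^2\,\mathrm d\sigma\le d(1+\tau-c_i)+2(1+\tau)|\sigma|(1+2|\sigma|).\tag{4.1}$$

**Step 2: The part of the boundary far from $b_i$.** Let $r=\mathbb E_i|Z-b_i|$. By the Poincaré inequality, $c_id-1\le r^2\le d$. Define

$$\chi(z)=\min\Big(1,\big(r-4\sqrt{\varepsilon^5d}-|z-b_i|\big)_+\Big).$$

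By concentration, $\mathbb E_i\chi\le(\eta/d)^8$. Where $\chi<1$, we have $|z-b_i|^2\ge d(c_i-C\varepsilon^2)$.

Let $\beta^{\rm far}=\int_{\partial L_i}(1-\chi)\rho_i/\ell$. Take for $\sigma$ the multiple of $(1-\chi)\rho_i/\ell$ with mass $\min(\beta^{\rm far},\sqrt d)$. Since $\sqrt d\le\varepsilon^2d$, inequality (4.1) yields

$$|\sigma|\,(c_i-C\varepsilon^2)\le1+\tau-c_i .$$

So $|\sigma|\le C<\sqrt d$, and therefore

$$\beta^{\rm far}=|\sigma|\le(1+C\varepsilon^2)\frac{1+\tau-c_i}{c_i}=(1+C\varepsilon^2)\frac{\omega_i}{1-\omega_i}\le C.\tag{4.2}$$

**Step 3: The rest of the boundary is negligible.** Apply the divergence theorem to $\chi\rho_i\,(z-b_i)$. On the boundary, the normal component of $z-b_i$ is at least $w_i$. Inside the cell, $\langle\nabla\chi,z-b_i\rangle\le0$ and $-\langle z-b_i,z-v_i\rangle\le|b_i-v_i|^2/4$. With (2.5), this gives

$$w_i\int_{\partial L_i}\chi\rho_i\le\zeta:=Cd\,(\eta/d)^8 .$$

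By (2.5), $\ell\le C\sqrt d/\eta$. Combining (2.7) and (4.2),

$$\frac1{ew_i}-C\sqrt d\le\Pi_i\le\frac\zeta{w_i}+\frac{C\sqrt d}\eta .$$

Thus $1/w_i\le C\sqrt d/\eta$. Using (2.7) again,

$$\beta_i-\beta^{\rm far}\le\frac{\zeta}{\theta w_i^2}\le\frac{C\eta}d\le C\varepsilon^2\omega_i .$$

Adding (4.2) proves the first claim. The second follows because $x/(1+x)$ is increasing and concave. □

### 4.2 Adding noise

Let $Z'=\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,G$, where $G\sim\nu$ is independent of $(J,Z)$. A prime on a density denotes its image under this operation. Define

$$H_i(z)=-\ln\mathbb P(J=i\,|\,Z'=z)=\ln\frac{n\rho'(z)}{\rho_i'(z)},\qquad k_i=\mathbb E_iH_i(Z'),\qquad\Gamma_i=h(\rho_i')-h(\rho_i).$$

Note that $0\le k_i=\ln n-\mathrm{KL}(\rho_i'|\rho')\le Ad$.

The noise hides the label $J$. The next lemma shows that a private coordinate of squared length slightly above $2k_i$ reveals it again. The argument adapts the classical analysis of orthogonal signals.

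**Lemma 4.2.** *Let $\alpha_i^2/2=k_i+C_1\varepsilon^2d$, with $C_1$ large enough in terms of $A$. Let $W=\alpha_Je_J+\xi$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $(J,Z')$. Then $H(J|Z',W)\le\eta$.*

*Proof.* Differentiating the Gaussian kernel gives

$$\sqrt\varepsilon\,\nabla H_J(Z')=\mathbb E[G|Z',J]-\mathbb E[G|Z'].$$

By Jensen's inequality, $\mathbb E\exp(\varepsilon|\nabla H_J(Z')|^2/16)\le\mathbb Ee^{|G|^2/4}=2^{d/2}$. Conditioning on $J=i$ multiplies this bound by at most $n$.

The law $\rho_i'$ is a $1$-Lipschitz image of a standard Gaussian. It therefore satisfies the Bobkov–Götze inequality $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{|\nabla f|^2}$ [3]. We apply it to $f=\varepsilon^3H_i$ and use Jensen's inequality again:

$$\mathbb E_ie^{\varepsilon^3(H_i(Z')-k_i)}\le(n2^{d/2})^{16\varepsilon^5}\le e^{C\varepsilon^5d}.\tag{4.3}$$

Given $(Z',W)$, the probability of the label $j$ is proportional to $\exp(-H_j(Z')+\alpha_jW_j-\alpha_j^2/2)$. Condition on $J=i$, and integrate out the $\xi_j$ with $j\ne i$ using the concavity of the logarithm. We obtain

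$$H(J|Z',W)\le\overline{\mathbb E_i\ln\big(1+e^{H_i(Z')-\alpha_i^2/2-\alpha_i\xi_i}\big)} .$$

Now use $\ln(1+e^x)\le\varepsilon^{-3}e^{\varepsilon^3x}$ and (4.3). Each term of the average is at most

$$\varepsilon^{-3}\exp\big((C-C_1)\varepsilon^5d+\varepsilon^6\alpha_i^2/2\big)\le d\,e^{-2\varepsilon^5d}\le\eta.\qquad\square$$

**Proposition 4.3.** *We have $\overline{\Gamma_i}\le\overline{\omega_ik_i}+C\bar\omega\,\varepsilon^2d$.*

*Proof.* Apply Corollary 3.4 with $t=\varepsilon$ and $m_i=\alpha_i/(1+\beta_i)$. Bound $S(\tilde V)$ from above by (2.1), using the pair $(J,(Z',W))$:

$$S(\tilde V)\le\overline{\mathrm{KL}\big(\rho_i'\,|\,\nu_{\sqrt{1-\varepsilon}\,v_i}\big)}+\tfrac12\overline{(\alpha_i-m_i)^2}+\eta .$$

On the other hand, $S(V)=\overline{\mathrm{KL}(\rho_i|\nu_{v_i})}$ and

$$\mathrm{KL}(\rho_i|\nu_{v_i})-\mathrm{KL}\big(\rho_i'\,|\,\nu_{\sqrt{1-\varepsilon}\,v_i}\big)=\Gamma_i+\tfrac\varepsilon2\big(\mathbb E_i|Z-v_i|^2-d\big).$$

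By the last identity of (2.6), the second moments cancel the term $\frac{\varepsilon\tau}2\overline{|v_i|^2}$ of Corollary 3.4. What remains is

$$\overline{\Gamma_i}\le\tfrac12\overline{(\alpha_i-m_i)^2+m_i^2\beta_i}+\eta=\overline{\frac{\alpha_i^2}2\,\frac{\beta_i}{1+\beta_i}}+\eta .$$

We conclude by Proposition 4.1, using $k_i\le Ad$ and $\eta\le\bar\omega$. □

The error term is proportional to $\bar\omega=\eta s$. This is what allows $\tau$ to be almost exponentially small.

### 4.3 Proof of Theorem 1.2

We compare the two noise levels with the entropy power inequality [6], a device that goes back to Bergmans [2]. Here it reads

$$N(\pi')\ge(1-\varepsilon)N(\pi)+\varepsilon .\tag{4.4}$$

**Step 1: A weighted mixture.** Let $\varrho=\overline{\omega_i\rho_i}/\bar\omega$, and let $\Delta_i=\mathbb E_i[\ln\rho(Z)-\ln\rho'(Z')]$. The definitions give $k_i=\Gamma_i-\Delta_i$. Since $\varrho\le\rho/\eta$,

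$$\frac{\overline{\omega_i\Delta_i}}{\bar\omega}=h(\varrho')-h(\varrho)-\mathrm{KL}(\varrho|\rho)+\mathrm{KL}(\varrho'|\rho')\ge h(\varrho')-h(\varrho)-\varepsilon^5d .$$

Insert this in Proposition 4.3, and apply (4.4) to $\varrho$ and to each $\rho_i$:

$$\theta\,\overline{c_i\ln\big(1+\varepsilon(N_i^{-1}-1)\big)}+\bar\omega\ln\big(1+\varepsilon(N(\varrho)^{-1}-1)\big)\le C\bar\omega\varepsilon^2 .$$

Set

$$\mathcal A=\theta\,\overline{c_i(N_i^{-1}-1)}\ge0,\qquad\mathcal B=\bar\omega\big(N(\varrho)^{-1}-1\big)\ge-\bar\omega .$$

By concavity of entropy, $N(\varrho)\ge\min_iN_i\ge1/C$. The inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$, then gives $(1-C\varepsilon)\mathcal A+\mathcal B\le C\bar\omega\varepsilon$. It follows first that $\mathcal A\le C\bar\omega$, and then that $\mathcal A+\mathcal B\le C\bar\omega\varepsilon$. With $R=\overline{c_i/N_i}\ge1$, this says

$$\theta R+\frac{\bar\omega}{N(\varrho)}\le1+C\bar\omega\varepsilon .\tag{4.5}$$

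**Step 2: Removing the weights.** Write $N=N(\rho)$ and $y_i=N_i/(\delta N)$. The cells have disjoint interiors, so

$$h(\rho)=\ln n+\overline{h(\rho_i)},\qquad h(\varrho)\le\ln n+\overline{\omega_ih(\rho_i)}/\bar\omega .$$

Equivalently, $\overline{\ln y_i}=0$ and $\ln(N(\varrho)/N)\le\overline{\omega_i\ln y_i}/\bar\omega$. Using $1/x\ge1-\ln x$ twice,

$$\frac{\bar\omega N}{N(\varrho)}\ge\bar\omega-\overline{\omega_i\ln y_i}=\bar\omega+\theta\,\overline{c_i\ln y_i}\ge\bar\omega+\theta\,\overline{c_i(1-1/y_i)}=1-\theta\delta NR .$$

Thus (4.5) gives $\theta(1-\delta)R+1/N\le1+C\bar\omega\varepsilon$. Define

$$s_*=\frac1{\eta+\theta\delta}=\frac{1+\tau}{\tau+\delta}\in[1,C].$$

Since $R\ge1$ and $\bar\omega=\eta s$, we have proved

$$N\ge s_*-C\eta s\varepsilon .\tag{4.6}$$

**Step 3: The variance.** We have $s\ge N$ and $\bar c\ge\overline{N_i}\ge\delta N$. By (2.6) and (4.6),

$$\eta s=1-\theta\bar c\le1-\theta\delta N\le\eta s_*+C\eta s\varepsilon .$$

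Dividing by $\eta$ gives $s\le s_*+C\varepsilon$. In turn, (4.6) gives $s\ge N\ge s_*-C\eta\varepsilon$. As $P(X)=s-1$, this proves (1.3). It also gives $\bar c=\delta s_*+O(\varepsilon)$.

**Step 4: The energy.** For any cloud and any pair $(J,Y)$ such that $Y$ has finite entropy, we have $h(Y|J)\ge h(Y)-\ln n$. This yields Shannon's bounds

$$\mathbb E|Y|^2\ge dN(Y),\qquad\mathbb E|Y-x_J|^2\ge d\delta N(Y).\tag{4.7}$$

The objective in (1.1) is therefore at least

$$\tfrac d2\big[(1+\delta/\tau)N(Y)-1-\ln N(Y)\big]\ge\tfrac d2\ln(1+\delta/\tau).$$

At our fixed point,

$$F(X)=\tfrac d2\big[\eta s+\theta\bar c-1-\ln(\eta N)\big]=-\tfrac d2\ln(\eta N).$$

Since $\eta s_*=\tau/(\tau+\delta)$, the bound $N\ge s_*-C\eta\varepsilon$ proves (1.4).

**Step 5: The distances.** By Step 3,

$$\mathrm{KL}\big(\rho\,|\,\mathcal N(0,s_*I_d)\big)=\frac d2\Big(\frac s{s_*}-1-\ln\frac N{s_*}\Big)\le C\varepsilon d .$$

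Talagrand's inequality $W_2^2(\cdot,\nu)\le2\,\mathrm{KL}(\cdot|\nu)$ [18] places the law of $Z/\sqrt{s_*}$ within $C\sqrt{\varepsilon d}$ of $\nu$. Moreover $x_i/\lambda=b_i/\sqrt{s_*}$, and $\mathbb E|Z-b_J|^2/s_*=d(\delta+O(\varepsilon))$. The triangle inequality gives the upper bound in (1.5). The lower bound is (4.7) with $Y\sim\nu$.

Finally, dilating a cloud does not change the optimal coupling of its labels with $\nu$. Hence

$$W_2^2(\mu_X,\nu)=\lambda W_2^2(\mu_{X/\lambda},\nu)+(1-\lambda)\big(d-\lambda\,\overline{|x_i/\lambda|^2}\big).$$

By (1.3), $\overline{|x_i/\lambda|^2}=d(1-\delta+O(\varepsilon))$, and (1.6) follows. □

## 5 Convergence of the iterates

We follow the strategy of [15]. Gaussian integrals are not covered by the subanalytic setting of that paper, so we use Pfaffian functions. We need three known results.

1. There is an o-minimal structure in which $\exp$ is definable and in which every smooth function on a connected definable open set, with definable gradient, is itself definable. This is a special case of [17].
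2. Let $f$ be $C^1$ and definable in an o-minimal structure. A fixed-step gradient sequence converges if it stays in a compact subset of the open domain of $f$ and satisfies $f(V^k)-f(V^{k+1})\ge c|V^{k+1}-V^k|^2$ for some $c>0$ [1, 11].
3. Let $B$ be a $C^1$ map from an open set into itself, with everywhere invertible differential. The points whose orbit converges to a fixed point at which $DB$ has spectral radius greater than one form a null set [13, Theorem 2].

*Proof of Theorem 1.1.* **Step 1: Compactness.** In the variable $V$, the scheme is $V\mapsto V-\theta n\nabla F$. The convexity of $\Lambda$ in $V$ gives

$$F(X^k)-F(X^{k+1})\ge\tfrac{1+\tau}2\,\overline{|v_i^{k+1}-v_i^k|^2}.$$

By (2.2) and $S\ge0$, the iterates are bounded. By (2.3), every one-dimensional marginal of $\rho_i$ has density at most $n$. So $b_i$ is at distance at least $1/(2n)$ from each hyperplane $\{a_i=a_j\}$, and $|b_i-b_j|\ge1/n$. The iterates thus stay in a compact set of clouds.

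**Step 2: Definability.** For $\Sigma\succ0$, let $\mathcal P_k(a,\Sigma)$ be the distribution function of $\mathcal N(0,\Sigma)$ on $\mathbb R^k$. Each derivative $\partial_{a_j}\mathcal P_k$ is a one-dimensional Gaussian density times $\mathcal P_{k-1}$, evaluated at rational functions of $(a,\Sigma)$. By the heat equation, derivatives in $\Sigma$ are multiples of second derivatives in $a$. Induction and the first result above show that $\mathcal P_k$ is definable.

The same holds for singular $\Sigma$ with positive diagonal, by taking the limit of $\mathcal P_k(a,\Sigma+tI)$ as $t\downarrow0$. Now

$$K(V,\psi)=\sum_ie^{\psi_i+|v_i|^2/2}\,\mathbb P\big(\langle v_j-v_i,v_i+G\rangle\le\psi_i-\psi_j\ \ \forall j\ne i\big)-1-\overline{\psi_i}.$$

Therefore $K$, $\Lambda$ and $F$ are definable on clouds. By the second result, the iterates converge, necessarily to a fixed point.

**Step 3: Stability.** The differential of the scheme is $\theta nD^2\Lambda$. It is positive definite, because (2.4) is at least $\overline{\operatorname{Var}_i\langle\xi_i,Z\rangle}$. At an unstable fixed point it has an eigenvalue greater than one. The third result concludes the proof. □

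## 6 Small time steps

### 6.1 Reaching capacity

Consider a fixed point, and let $T_i=\int_{\partial L_i}\ell\rho_i$. The outer normal $\mathbf n$ of $L_i$ on $\Sigma_{ij}$ is $(v_j-v_i)/\ell$. The divergence theorem gives $\int_{\partial L_i}\mathbf n\,\rho_i=v_i-b_i=-\tau v_i$. Taking the scalar product with $v_i$ and averaging, we find

$$\overline{T_i}=2\tau\,\overline{|v_i|^2}\le2\tau d\,P(X).\tag{6.1}$$

The Gaussian perimeter of $L_i$ for $\nu_{v_i}$ is $p_i\Pi_i$. By the Gaussian isoperimetric inequality, it is at least $\sqrt{2/\pi}\,p_i(1-p_i)$. Hence

$$1-p_i\le2\min(1,\Pi_i).\tag{6.2}$$

*Proof of Theorem 1.3.* Proposition 4.1 and Theorem 1.2 give $\overline{\beta_i}\le C\bar\omega\le C\tau$ and $P(X)\le C$. By Cauchy–Schwarz,

$$\overline{1-p_i}\le2\,\overline{\Pi_i}\le2\big(\overline{\beta_i}\;\overline{T_i}\big)^{1/2}\le C\tau\sqrt d .$$

The left side is the error probability of the Laguerre decoder for the cloud $X$ at noise variance $\tau(1+\tau)$. At variance $\tau$, a decoder may add the missing noise itself, and nearest-point decoding is optimal. This proves the first claim. The second follows from $1+P(X)=s_*+O(\varepsilon)$ and $\ln s_*=\ln(1/\delta)+O(\tau)$. □

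### 6.2 Limitations

The condition $\ln(1/\tau)=o(d)$, under which $\varepsilon\to0$, cannot be relaxed.

**Proposition 6.1.** *Suppose that $d\to\infty$, that $(\ln n)/d\to r\in(0,\infty)$, and that $\tau\le e^{-\gamma d}$ for some $\gamma>0$. Then every sequence of fixed points satisfies*

$$\liminf P(X)>e^{2r}-1=\lim\frac{1-\delta}{\tau+\delta}.$$

*Proof.* We may pass to a subsequence along which $P(X)$ tends to its lower limit $P_\infty$, and assume that $P_\infty$ is finite. By (2.7),

$$\Pi_i\le\frac{T_i}{\theta w_i}\le CT_i\big(\Pi_i+\sqrt d\big),$$

so $\min(1,\Pi_i)\le C\sqrt d\,T_i$. By (6.1) and (6.2), $\overline{1-p_i}\le e^{-\gamma d/2}$ for large $d$.

Now transmit $V$ with noise variance $1+a$ instead of $1$, where $0<a<1$, and keep the same decoder. By Cauchy–Schwarz, the error probability is at most $(1-a^2)^{-d/4}e^{-\gamma d/4}$. This tends to zero if $a$ is small. The converse to the channel coding theorem [6] gives $e^{2r}\le1+P_\infty/(1+a)$. □

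Stability cannot be dropped either. A cloud on a line through the origin stays on that line. Its limit has $\bar c\ge1-1/d$, so $\overline{|x_i|^2}=d(1-\bar c)\le1$. For fixed $\tau$ and exponentially many points, a stable cloud has $\overline{|x_i|^2}$ of order $d$.

Finally, our results concern exact iterations and give no bound on their number. Theorem 1.2 says nothing in a fixed small dimension. For subexponential $n$, estimate (1.3) only says that $P(X)\to0$. We do not claim that the exponent $1/5$ is optimal.

## 7 Conclusion

In high dimension, the semi-discrete JKO scheme leads almost every initial cloud to the same variance, energy and distance to the Gaussian, to leading order. These values depend only on $\tau$ and $n^{-2/d}$. In the range of Theorem 1.2, reducing the time step at fixed $n$ increases the shrinkage, which is corrected by multiplying the output by $\sqrt{1+n^{-2/d}/\tau}$. When the step lies between $e^{-o(d)}$ and $o(d^{-1/2})$, the scheme designs a code, and every stable equilibrium attains Shannon's capacity.
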